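# The Price of Learning a Discrete Time Markov Chain for an Unknown CTL Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking estimates the probability of a property from a number of traces that does not depend on the number of states. Bazille, Genest, Jegourel and Sun showed that a Discrete Time Markov Chain (DTMC) can be learned at the same cost for a time-to-failure property fixed in advance. For a CTL property revealed only afterwards, their algorithm visits every state. We ask whether the number of states has to enter at all.

It does not, but the price is exponential. For properties decided in bounded expected time, and at fixed confidence, the number of observations needed to reach error ε on systems of arbitrary size is exp(ε^{−Θ(1)}). In particular, there are systems with m states on which statistical model checking needs polylog(m) traces, while every algorithm that outputs a DTMC on these states with the same guarantee needs m/polylog(m) traces. No bound independent of m holds for Laplace smoothing, nor for any algorithm once the property "visit a set twice" is allowed.

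## 1 Introduction

Traces of a stochastic system can be used in two ways. Statistical Model Checking (SMC) counts the traces that satisfy a property. Model learning first summarizes the traces as a DTMC, and then computes probabilities in that DTMC. A model can be simulated, composed and inspected, so it is natural to ask how many additional observations it costs.

Bazille, Genest, Jegourel and Sun [2] gave two answers. For one time-to-failure property known in advance, the model costs nothing: the frequency estimator reproduces the Monte-Carlo estimate exactly. For CTL, they assume that the support of the transitions is known, and they learn a DTMC in which each formula has error at most ε with probability at least 1 − δ. This second algorithm samples every state many times, and they therefore set it aside for large systems.

Yet a guarantee for *each* formula does not by itself require visiting the states. A stored set of O(ε⁻² log(1/δ)) traces provides it, whichever formula is asked later. So we ask: *can a DTMC provide this guarantee from a number of observations independent of the number of states, and at what cost?* Our contributions are the following.

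- In Section 4, we show that Laplace smoothing cannot do so, and that no algorithm can for a small fragment of LTL.
- In Section 5, we give an algorithm that does so for CTL. Its cost depends only on ε, δ and the expected time needed to decide the property. The dependence on 1/ε is exponential.
- In Section 6, we prove our main result: an exponential dependence is unavoidable. Learning a DTMC is thus exponentially more expensive than SMC, even when a single property is ever asked.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 7 discusses the scope of the bounds, and Section 8 concludes.

## 2 Background

A DTMC is a stochastic matrix A over a set S of m states, with an initial state s₀. Its *support* is the graph of its positive entries. We write 𝓜(Γ) for the set of DTMCs whose support is exactly Γ, and γ(A, φ) for the probability that a run from s₀ satisfies φ.

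### 2.1 CTL properties and decision time

As in [2], the atomic propositions are the state names, so every set of states is a state formula. A *CTL property* is a path formula **X**φ₁, φ₁**U**φ₂, **F**φ₁ or **G**φ₁, where φ₁, φ₂ are CTL state formulas.

Let φ be of one of the last three kinds. Let S¹ and S⁰ be the sets of states from which φ has probability 1 and 0, and let S^? be the set of remaining states. We use the following standard facts [1, Section 10.1].

- The three sets depend only on Γ.
- Every chain of 𝓜(Γ) leaves S^? almost surely.
- γ(A, φ) is the probability that the first state outside S^? belongs to S¹.

The *decision time* τ_φ is the first time at which the run is outside S^?. For φ = **X**φ₁ we set τ_φ = 1.

The conditioning Cond^ℓ of an until property in [2] is a lower bound on the probability of leaving S^? within ℓ steps, from any of its states. Hence 𝔼τ_φ ≤ ℓ/Cond^ℓ, and bounding 𝔼τ_φ is the weaker assumption.

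### 2.2 Monte-Carlo estimation

Suppose 𝔼τ_φ ≤ L. A trace of length ⌈2L/ε⌉ decides φ with probability at least 1 − ε/2. By Hoeffding's inequality, O(ε⁻² log(1/δ)) such traces estimate γ(A, φ) within ε with probability 1 − δ [9]. They can be collected before φ is known.

## 3 Related work

The PAC bounds that we know for learning a whole model all grow with its size. This is the case for matrix norms [15], for the variation distance between trace distributions [11], for ω-regular objectives [12] and for task-agnostic reinforcement learning [16]. Recently, Bensimon, Kontorovich and Wolfer [3] removed all mixing parameters for the Rényi divergence rate, with a cost nearly linear in the number of transitions. Daca et al. [5] study which logical distances between chains can be estimated at all.

The lower bounds in [3,15] concern a distance between whole models. They do not apply to one property at a time, where the traces contain all the information needed and the only difficulty is to express it as a DTMC.

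Closest to our question is the work of Grünewälder and Obermayer [8]. Extending Singh and Sutton [13], they show that values computed in the frequency estimator are optimal unbiased estimates for acyclic systems. They also give a cyclic system where no estimated model is unbiased from all states at once. That bias vanishes exponentially fast with the number of traces, so it does not separate sample complexities. Wang et al. [14] compare learning with SMC experimentally. We know of no earlier superpolynomial separation that holds for all learners, and of no CTL learner whose cost is independent of m.

We borrow several ideas. Drawing a fixed number of samples per state is the principle of sparse sampling [10], which builds a look-ahead tree and not a chain on S. Berbeglia [4] describes hitting probabilities through the order of first visits. Transition probabilities on widely separated scales are classical in metastability [7]. Counting distinct elements through random subsets goes back to [6].

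## 4 Problem statement

A *learner* knows Γ. It observes the system, may reset it to s₀ at any time, and may toss coins. It outputs a DTMC Â ∈ 𝓜(Γ). An *event* is one observed transition.

**Definition 1.** A learner is *(L, ε, δ)-accurate* on a family of DTMCs if, for every A in the family and every CTL property φ with 𝔼τ_φ ≤ L in A,

$$\mathbb P\big(|\gamma(A,\varphi)-\gamma(\hat A,\varphi)|>\varepsilon\big)\le\delta. \tag{1}$$

We denote by N(L, ε, δ) the least n such that, for every finite graph Γ, some learner observing at most n events is (L, ε, δ)-accurate on 𝓜(Γ).

The order of the quantifiers is that of [2, Theorem 6]. A priori, N could be infinite.

Requiring Â ∈ 𝓜(Γ) costs at most a factor 2 in δ. Indeed, let ψ be the CTL formula stating that the current state has exactly the successors prescribed by Γ. The property *false* **U** **AG**ψ has probability 1 in A and decision time 0. It has probability 0 in any chain on S whose reachable part has a different support.

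The following theorem combines Theorems 3 and 4 below.

**Theorem 1.** *For L ≥ 11, δ ≤ 1/10 and all sufficiently small ε,*

$$2^{\,\varepsilon^{-1/100}-1}\;\le\;N(L,\varepsilon,\delta)\;\le\;\Big(\frac{L}{\varepsilon\delta}\Big)^{O(L/(\varepsilon\delta))}.$$

We first explain why finiteness is not obvious.

*Example 1.* From s₀, go to one of x₁, …, x_J uniformly. From xᵢ, go to yᵢ with probability pᵢ, and otherwise to an absorbing state ⊥. From yᵢ, return to xᵢ. Take all pᵢ = 3/4, so that traces have mean length 8 and **F**{y₁, …, y_J} has probability 3/4.

Fix the number of traces and let J grow. With probability tending to 1, no xᵢ occurs in two traces. If a trace loops k times at xᵢ, Laplace smoothing with constant α estimates pᵢ by

$$\frac{k+\alpha}{k+1+2\alpha}\le\max\Big(\frac12,\frac{k}{k+1}\Big).$$

The right-hand side has mean 9/8 − (ln 4)/3 < 0.67. Unvisited states get the estimate 1/2, and the row of s₀ does not depend on the numbers of loops. So a bias of at least 0.08 remains, whatever α is.

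Slightly beyond CTL, every learner has a similar defect.

**Theorem 2.** *On the graph of Example 1, with pᵢ ∈ {1/4, 3/4}, no learner observing at most √J/2 traces satisfies (1) with ε = δ = 1/500 for all formulas* **F**V *and* **F**(V ∧ **XF**V), *where V ⊆ S.*

*Proof.* Such a learner has mean error at most 1/250 on each formula. Draw the pᵢ independently and uniformly. Put wᵢ = Â(s₀, xᵢ) and qᵢ = Â(xᵢ, yᵢ). For b ∈ {1/4, 3/4}, let X_b = {xᵢ : pᵢ = b} and Y_b = {yᵢ : pᵢ = b}.

In Â, the formulas **F**X_b, **F**Y_b and **F**(Y_b ∧ **XF**Y_b) have probabilities $\sum_{i:p_i=b}w_iq_i^{\,t}$ for t = 0, 1, 2. Combine them with coefficients b², −2b, 1 and sum over b. This gives Δ = Σᵢ wᵢ(qᵢ − pᵢ)² in Â, and 0 in A. Hence

$$\mathbb E\Delta\le\big((5/4)^2+(7/4)^2\big)/250<0.02.$$

With probability at least 7/8, no xᵢ occurs in two traces. In that case, the posterior probability πᵢ of pᵢ = 3/4 is at least 1/4. The posterior variance of pᵢ is then πᵢ(1 − πᵢ)/4 ≥ (1 − πᵢ)/16. Moreover,

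$$\mathbb E\sum_i w_i(1-\pi_i)=\mathbb E\,\gamma(\hat A,\mathbf FX_{1/4})\ge 1/2-1/250.$$

Thus 𝔼Δ ≥ (1/2 − 1/250 − 1/8)/16 > 0.02, a contradiction. □

## 5 Learning independently of the number of states

**Theorem 3.** *Let L ≥ 1 and 0 < ε, δ ≤ 1/2. For every Γ, Algorithm 1 below is (L, ε, δ)-accurate on 𝓜(Γ), and it observes $(L/(\varepsilon\delta))^{O(L/(\varepsilon\delta))}$ events.*

In Example 1, the learned chain may skip a loop that the trace did take. We therefore use frequencies only at selected states, called hubs. Between hubs, the learned chain imitates individual observed paths, including their loops.

### 5.1 Imitating one path

**Lemma 1.** *Let x₁⋯x_r be a path of Γ, let y₁, …, y_q be its distinct states in order of first visit, and let 0 < ζ < 1. There are rows for y₁, …, y_{q−1}, with the supports prescribed by Γ, with the following property. In any DTMC having these rows, the first q distinct states of a run from y₁ are y₁, …, y_q, in this order, with probability at least 1 − ζ.*

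*Proof.* Assume q ≥ 2 and cut the path at its first visit to y_q. Let e₁, …, e_p be its distinct transitions in order of first use. Set λ₁ = ζ/(4r) and $\lambda_{l+1}=\lambda_l^{\,r+2}$. Give e_l the weight λ_l. In each row, share the weight λ_{p+1} among the other transitions of Γ, if any. Each row has total weight at most 1, and we normalize it.

Suppose that the run has so far used exactly e₁, …, e_l, with 0 ≤ l < p. Let ρ be the prefix of the path that ends with the first use of e_{l+1}. Until the run uses a new transition, its current state x is the source of a transition of ρ.

By following ρ from x, the run takes e_{l+1} within r steps with probability at least $\lambda_{l+1}^{\,r}$. The row of x has weight at least λ_{l+1}. So each step uses a transition outside {e₁, …, e_{l+1}} with probability at most 2λ_{l+2}/λ_{l+1}.

Consider successive blocks of r steps. The next new transition then differs from e_{l+1} with probability at most

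$$2r\lambda_{l+2}/\lambda_{l+1}^{\,r+1}=2r\lambda_{l+1}.$$

These bounds sum to at most 4rλ₁ = ζ. A run that discovers e₁, …, e_p in order also discovers y₁, …, y_q in order. □

### 5.2 Algorithm

Set

$$\alpha=\varepsilon\delta/9,\qquad H=\lceil L/\alpha\rceil,\qquad k=\lceil 4H^2/\alpha^2\rceil,\qquad \zeta=\alpha/H.$$

Let Z ∋ s₀ be a set of *hubs*. A *segment* from z ∈ Z is a run from z, stopped at its next visit to Z or after H steps, whichever comes first.

A *round* tries to fill k *slots* (z, 1), …, (z, k) for each hub z. For each slot, it starts up to T = ⌈k|Z|/α⌉ traces of at most H steps, until one of them visits z. It continues that trace to obtain a segment σ_{z,i}.

A hub is *complete* if all its slots are filled. Only the segments of complete hubs are *stored*. A state outside Z is *private* if it occurs in exactly one stored slot.

> **Algorithm 1.**
>
> 1. Set Z := {s₀} and draw j uniformly in {0, …, H − 1}.
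> 2. Repeat j times: perform a round, add all states of the stored segments to Z, and discard the segments.
> 3. Perform one last round.
> 4. For each complete hub z, let the row of z be (1 − ζ) times the empirical law of the first steps of its k segments, plus ζ times the uniform law on its successors.
> 5. For each stored segment z x₁⋯x_r, take the largest s ≤ r such that x₁, …, x_{s−1} are private. Use the rows given by Lemma 1 for x₁⋯x_s.
> 6. Make every remaining row uniform on its successors, and output the resulting Â.

Step 5 only sets rows of private states, so no row is defined twice. We always have |Z| ≤ (1 + kH)^H, and a round observes at most k|Z|(T + 1)H events. This proves the cost stated in Theorem 3.

### 5.3 PAC bound

Fix φ with 𝔼τ_φ ≤ L. By Markov's inequality, it suffices to prove

$$\mathbb E\,|\gamma(\hat A,\varphi)-\gamma(A,\varphi)|\le 9\alpha. \tag{2}$$

The hub s₀ is always complete, so the mean error for **X**φ₁ is at most 1/(2√k) + ζ ≤ 2α. For other properties there is no error unless s₀ ∈ S^?, which we now assume.

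Condition on j and on the hub set Z of the last round. For the analysis, fill the empty slots with fictitious independent segments. By the strong Markov property, the table σ = (σ_{z,i}) consists of independent segments, and it is independent of the set of complete hubs. Let Y(σ) be the set of states outside Z that lie on stored segments.

The *table walk* starts at s₀. At a hub, it chooses a slot uniformly and follows its segment. It stops on leaving S^?, or at time H, so it chooses at most H slots. It *wins* if it stops in S¹. It is *unlucky* if it stops in S^?, or if before stopping it visits an incomplete hub or a non-private state outside Z.

Let win(σ) and bad(σ) be the probabilities of winning and of being unlucky, given the table and the complete hubs.

**Lemma 2.** *|γ(Â, φ) − win(σ)| ≤ bad(σ) + 2α.*

*Proof.* We couple a run of Â with the table walk, one segment at a time. At a complete hub, the run takes the first step of the slot chosen by the walk, except with probability ζ. Except with a further probability ζ, it then discovers the states of x₁⋯x_s in the same order as the segment.

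If the walk is not unlucky, there are two possibilities. Either it leaves S^? within x₁⋯x_s, and the run leaves S^? at the same state. Or x_s is the next hub, and the run reaches it without leaving S^?. The coupling fails with probability at most 2Hζ = 2α. □

For Y ⊆ S, let u(Y) be the expected number of visits to Y before time τ_φ in A. Then u(S) ≤ L.

**Lemma 3.** *𝔼|win(σ) − γ(A, φ)| ≤ 2α, and 𝔼 bad(σ) ≤ 4α + 𝔼u(Y(σ)).*

*Proof.* We generate the table on demand. Take a run X of A and a table σ°, independent of each other and of the set of complete hubs. When the walk chooses an empty slot, fill it with the next segment of X. As soon as the walk stops or reuses a slot, copy all remaining slots from σ°.

The resulting table has the law of σ, and the walk follows X unless it reuses a slot. The same construction couples two walks on one table with two independent runs. In both cases, a slot is reused with probability at most 2H²/k.

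Let γ_H be the probability that X leaves S^? into S¹ by time H. Then |γ_H − γ(A, φ)| ≤ ℙ(τ_φ > H) ≤ α. If χ₁ and χ₂ indicate that the two walks win, the coupling gives

$$\mathbb E(\mathrm{win}(\sigma)-\gamma_H)^2=\mathbb E(\chi_1-\gamma_H)(\chi_2-\gamma_H)\le 4H^2/k\le\alpha^2 .$$

This proves the first claim.

A non-private state outside Z on the current stored segment occurs in a second stored slot. That slot was either copied from σ° or filled from X. Hence a single walk is unlucky only in one of the following cases.

1. It reuses a slot. This has probability at most α.
2. τ_φ > H. This has probability at most α.
3. X visits an incomplete hub within H steps. Let h_z be the probability of visiting z within H steps. This case has probability at most Σ_z h_z · k(1 − h_z)^T ≤ k|Z|/T ≤ α.
4. X visits Y(σ°) before time τ_φ. By independence, this has probability at most 𝔼u(Y(σ°)) = 𝔼u(Y(σ)).
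5. For some s < t < H, the state X_t is a complete hub, the segment of X starting at time t contains X_s, and X_s ∉ Z ∪ Y(σ°).

For the last case, fix s and t, and condition on X₀, …, X_t. Let π be the probability that a segment from X_t contains X_s. The next segment of X must contain X_s, while none of the k segments of σ° from X_t does. This has probability π(1 − π)^k ≤ 1/k. So case 5 has probability at most H²/k ≤ α. □

It remains to average over j. Imagine performing all H rounds, with hub sets Z₀ ⊆ Z₁ ⊆ ⋯ ⊆ Z_H. Then Y(σ) = Z_{j+1} ∖ Z_j. These H sets are disjoint and j is independent of them, so 𝔼u(Y(σ)) ≤ L/H ≤ α. Lemmas 2 and 3 now give (2), and Theorem 3 is proved.

## 6 An exponential lower bound for every learner

**Theorem 4.** *For every large enough integer D, there is a family of DTMCs with a common support and m = Θ(D⁹² 2^D) states such that:*

- *runs reach an absorbing state after at most 11 steps on average;*
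- *every positive transition probability is at least D⁻⁶²;*
- *no learner observing at most 2^D traces is (11, D⁻¹⁰⁰, 1/10)-accurate on the family.*

Taking D = ⌊ε^{−1/100}⌋ gives the lower bound of Theorem 1. Taking ε = (log₂ m)⁻¹⁰⁰ shows that every learner needs more than m/(log₂ m)¹⁰⁰ traces, where SMC needs polylog(m).

The system is a random walk on a tree, with many interchangeable states, called petals, placed on every node and edge. A true run almost never visits a petal twice, so its numbers of distinct petals obey a conservation law. Reachability probabilities can test this law.

We show that a DTMC that obeys the law, and spreads its probability over many petals at the root, must do so at every depth. At the leaves, it then has to use petals that it has never observed.

### 6.1 The systems

Set

$$M=2D^{31},\quad Q=D^{61},\quad R=D^3,\quad a=D^{-8},\quad \eta=D^{-5},\quad \theta=1-1/R .$$

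All constants in O(·) are absolute.

A *box* consists of an entry state, M *petals* and an exit state. It has transitions from the entry to each petal, and from each petal to the exit.

The *gadget* is built on the complete binary tree of depth D. Each node u has an *edge box* ⟨u⟩ and a *node box* [u], and the exit of ⟨u⟩ leads to the entry of [u]. From the exit of [u], the run can go:

- *down* to the entry of ⟨c⟩, for a child c of u;
- *up* to the entry of the node box of the parent of u, or to an absorbing state ⊥ if u is the root.

The gadget starts at the entry of ⟨root⟩. We call the node boxes of the leaves *leaf boxes*.

In the true system, an inner node goes up with probability 1/2 and down to each child with probability 1/4. Petals are chosen uniformly, except in leaf boxes. In each leaf box, an unknown half of the petals are *rare* and equally share probability D⁻². The others equally share the rest.

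The whole system has Q copies of the gadget, with a common ⊥. From s₀, it enters each copy with probability 1/(DQ), and otherwise goes to ⊥. The family consists of all choices of the rare petals.

We record three facts about a true run of one gadget.

**(F1)** The depth performs a simple random walk, so a leaf is reached with probability 1/(D + 1). At each depth, the mean number of passes through edge boxes is 1. The mean number of passes through node boxes is 2, except at depth D, where it is 1.

The mean total is thus 3D + 2 passes, of three steps each. So the whole system is absorbed after 1 + 3(3D + 2)/D ≤ 11 steps on average, and every CTL property has 𝔼τ_φ ≤ 11.

**(F2)** Let h_d be the probability of ever entering a given child from a node of depth d, with h₋₁ = 0. Then h_d = 1/4 + h_d/4 + h_{d−1}h_d/2, so h_d ≤ 1/2 by induction. Hence a given leaf box is passed at least t ≥ 1 times with probability at most 2^{−D−t+1}.

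**(F3)** By the same bound, a box is passed again with probability at most 3/4. So the mean number of pairs of passes through the same box is O(D). Every petal has probability at most 2/M. Hence some petal is visited twice with probability O(D/M) = O(D⁻³⁰).

### 6.2 Testing a conservation law

Let B be any DTMC with the support of the gadget. In this subsection and the next, a trace is a run of B until ⊥, which is reached almost surely.

For a trace, let C[u] and C⟨u⟩ be the numbers of *distinct* petals visited in the two boxes of u. Let C be the total over all boxes. The trace is *balanced at u* if

$$C[u]=C\langle u\rangle+\sum_{c\text{ child of }u}C\langle c\rangle. \tag{3}$$

The numbers of passes always satisfy this identity. So a trace with no repeated petal is balanced everywhere.

Draw d uniformly in {0, …, D}, and then a uniformly random set I of nodes of depth d. Let C_I and C′_I be the sums over u ∈ I of the left and right sides of (3). Define

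$$\mathrm{reach}(B)=\mathbb P(\text{a leaf box is visited}),\qquad \mathrm{size}(B)=\mathbb E(1-\theta^{C}),\qquad \mathrm{bal}(B)=\mathbb E\big(\theta^{C_I}-\theta^{C'_I}\big)^2 .$$

For a true gadget, (F1), (F3) and 1 − θ^C ≤ C/R give

$$\mathrm{reach}=\frac1{D+1},\qquad \mathrm{size}=O(D^{-2}),\qquad \mathrm{bal}=O(D^{-30}). \tag{4}$$

**Lemma 4.** *There are random sets of states V₁, …, V₅, whose laws do not depend on B, such that the functions fᵢ(B) = 𝔼γ(B,* **F***Vᵢ) satisfy*

$$\mathrm{reach}=f_1,\qquad \mathrm{size}=f_2,\qquad \mathrm{bal}=2f_4-f_3-f_5 .$$

*Proof.* Let V₁ be the union of the leaf boxes. Let V₂ contain each petal independently with probability 1 − θ.

For i = 0, 1, 2, draw d and I, and build V_{3+i} by independent choices. Include each petal of the boxes counted in C_I with probability 1 − θ^{2−i}, and each petal of the boxes counted in C′_I with probability 1 − θ^i. No box is counted twice, because the nodes of I have the same depth. Therefore

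$$1-f_{3+i}(B)=\mathbb E\,\theta^{(2-i)C_I+iC'_I}.$$

Expanding the square in bal concludes the proof. □

Let 𝒰_d be the set of traces that are unbalanced at some node of depth d and satisfy Σ_{depth(u)=d} C[u] ≤ R + 1.

**Lemma 5.** *Σ_d ℙ(𝒰_d) ≤ 128(D + 1)R² bal(B).*

*Proof.* Fix a trace in 𝒰_d and suppose that depth d is drawn. Adding an unbalanced node to I, or removing it, changes C_I − C′_I. So C_I ≠ C′_I with probability at least 1/2. In that case,

$$|\theta^{C_I}-\theta^{C'_I}|\ge\theta^{C_I}(1-\theta)\ge\theta^{R+1}/R\ge 1/(8R).$$

Averaging over d and over the trace gives the claim. □

### 6.3 From the root to the leaves

A petal is *heavy* if B chooses it from the entry of its box with probability more than a. A box is *stale* in a trace if the trace visits one of its heavy petals.

Let r_u be the probability in B of going up from u, and q_c that of going down to c from its parent. For a trace, let μ_u be the total probability of the petals of [u] that it never visits. A trace is *regular* if:

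- (a) C ≤ R;
- (b) q_c ≥ η whenever the trace goes down to c from a node whose node box is not stale;
- (c) μ_u ≤ r_u/η for every visited node u.

**Lemma 6.** *The probability that (a) holds while (b) or (c) fails is O(D⁻²).*

*Proof.* Call a pass through a box *exposed* if, when it starts, at most R distinct petals have been visited overall, and no heavy petal of that box has been visited. An exposed pass repeats a petal with conditional probability at most Ra. Until this first happens, every exposed pass finds a new petal, so there are at most R + 1 trials. Hence some exposed pass repeats a petal with probability at most (R + 1)Ra.

Otherwise, under (a), every pass through a non-stale box finds a new petal. If (b) fails, one of the first R new petals is then directly followed by a descent with q_c < η. This has probability at most 2Rη.

For (c), suppose that a new petal of [u] has just been found, leaving unvisited petals of total probability μ > r_u/η. Every descent from u returns to [u]. So the probability of going up from u before finding another new petal of [u] is

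$$\frac{r_u}{1-(1-r_u)(1-\mu)}\le\frac{r_u}{\mu}<\eta .$$

If (c) fails at u, this event occurs after the last new petal of [u]. Under (a) there are at most R trials, so the probability is at most Rη.

The total is (R + 1)Ra + 3Rη = O(D⁻²). □

The next lemma is the core of the proof. It uses the fact that a DTMC that can make an excursion once can also make it again.

**Lemma 7.** *Suppose that [root] has no heavy petal. Let 𝒲 be the set of regular traces that are balanced everywhere and in which some leaf box is stale. Then*

$$\mathbb P(\mathcal W)\le\frac{12(R+1)}{a\eta^2}\sum_d\mathbb P(\mathcal U_d).$$

*Proof.* Let ω ∈ 𝒲. Fix a branch u₀, …, u_D from the root to a leaf whose leaf box is stale. Consider the first stale box in the sequence

$$[u_0],\ \langle u_1\rangle,\ [u_1],\ \dots,\ \langle u_D\rangle,\ [u_D].$$

It is not [u₀]. So it is ⟨c⟩ or [c] for some node c with a parent u. The box [u] is not stale, and thus q_c ≥ η by (b).

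Just after its last move up from c, the trace ω is at the entry of [u]. At this point we insert a *loop*: a path that passes through [u], goes down to c, and ends with its first move up from c. The new trace ω′ has probability ℙ(ω) times the probability of the loop. We allow the following loops.

*Case 1: the first stale box is ⟨c⟩.* In [u], the loop uses a petal that ω never visits. In ⟨c⟩, it uses a petal that ω visits. It is otherwise arbitrary.

These loops have total probability at least (1 − Ra)ηa ≥ aη/2. The insertion increases C[u] by one and leaves the right side of (3) at u unchanged. So ω′ ∈ 𝒰_d, where d is the depth of u.

*Case 2: the first stale box is [c].* In ⟨c⟩, the loop uses a petal that ω never visits. In [c], it uses only petals that ω visits. It is otherwise arbitrary.

Since [c] is stale, 1 − μ_c ≥ a. By (c), these loops have total probability at least

$$\eta\,(1-Ra)\,\frac{(1-\mu_c)\,r_c}{1-(1-\mu_c)(1-r_c)}\;\ge\;\frac\eta2\cdot\frac{a\,r_c}{r_c+\mu_c}\;\ge\;\frac{a\eta^2}{4}.$$

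The insertion leaves C[c] unchanged, increases C⟨c⟩ by one, and decreases no count. So ω′ ∈ 𝒰_d, where d is the depth of c.

It remains to bound how often the same ω′ is produced. The pair (ω′, c) determines ω and the loop, since the loop is the part of ω′ between its last two moves up from c. A trace in 𝒰_d visits at most R + 1 nodes of depth d, and c is one of these nodes or a child of one. So there are at most 3(R + 1) choices of c for given d and ω′. Summing over ω and over the allowed loops gives

$$\frac{a\eta^2}{4}\,\mathbb P(\mathcal W)\le 3(R+1)\sum_d\mathbb P(\mathcal U_d).\qquad\square$$

For a set K of petals, let new_K(B) be the probability that a leaf box is visited and that the first petal visited in a leaf box is outside K.

**Proposition 1.** *Suppose that [root] has no heavy petal, and that K contains at most 4D petals of each leaf box. Then*

$$\mathrm{reach}(B)\le \mathrm{new}_K(B)+2\,\mathrm{size}(B)+O(D^{28})\,\mathrm{bal}(B)+O(D^{-2}). \tag{5}$$

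*Proof.* A trace that reaches a leaf box falls into at least one of the following classes.

- Its first petal in a leaf box is outside K. This has probability new_K(B).
- That petal is in K and is not heavy. This has probability at most 4Da.
- C > R. This has probability at most size(B)/(1 − θ^R) ≤ 2 size(B).
- C ≤ R and the trace is not regular. By Lemma 6, this has probability O(D⁻²).
- The trace belongs to some 𝒰_d, or to 𝒲.

By Lemmas 5 and 7, the last class has probability O(DR³/(aη²)) bal(B) = O(D²⁸) bal(B). □

### 6.4 Proof of Theorem 4

The size, the absorption time and the bound on the probabilities follow from Section 6.1. Suppose that a learner using at most 2^D traces is accurate with ε = D⁻¹⁰⁰ and δ = 1/10. We may give it a set W of 2^D complete traces, from which it can simulate any resets.

Choose the rare petals uniformly and independently in all leaf boxes. Each random formula below is independent of (W, Â) given A, so (1) applies to it.

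Let w_j be the probability that Â enters copy j. Let B_j and A_j be the restrictions of Â and A to that copy. For a function f of a gadget, write

$$\hat f=\sum_{j=1}^Q Dw_j\,f(B_j),\qquad \bar f=\frac1Q\sum_{j=1}^Q f(A_j).$$

*Step 1: the roots.* Let P be the set of petals of the Q boxes [root]. For x ∈ P, let π(x) be the probability in Â that x is the first state of P visited. In A, this probability is 1/(DQM).

Apply (1) to (¬P)**U**V, for a uniformly random V ⊆ P. Suppose that some π(x) has error more than 2ε. Whatever the rest of V, one of the two choices for x then gives the formula an error above ε.

Hence, with probability at least 1 − 2δ, every π(x) has error at most 2ε ≤ 1/(2DQM). In that case,

$$\frac1{2Q}\le Dw_j\le\frac3{2Q}\quad\text{for all } j, \tag{6}$$

and every petal of a box [root] has probability at most 3/M ≤ a in its box.

Put ξ = D⁻³⁰. Under (6), a sum of Q independent [0,1]-valued variables with weights Dw_j, or with weights 1/Q, has variance at most 1/Q. By Chebyshev's inequality, it is within ξ of its mean except with probability 1/D.

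*Step 2: the five tests.* For each i ≤ 5, draw the set Vᵢ of Lemma 4 independently in every copy, and let V be the union. Given A and Â, both Dγ(Â, **F**V) and Dγ(A, **F**V) are weighted sums as above. Their means are $\hat f_i$ and $\bar f_i$.

So, outside a further event of probability 5δ + O(1/D), we have $|\hat f_i-\bar f_i|\le D\varepsilon+2\xi\le3\xi$ for all i. By Lemma 4 and (4),

$$\widehat{\mathrm{reach}}\ge\frac1{D+1}-3\xi,\qquad \widehat{\mathrm{size}}=O(D^{-2}),\qquad \widehat{\mathrm{bal}}=O(D^{-30}). \tag{7}$$

*Step 3: few petals of each leaf box are observed.* Let K be the set of petals of leaf boxes that occur in W. Let Y be the number of passes of one trace through a given leaf box. By (F2), 𝔼(3/2)^Y ≤ 1 + 2·2^{−D}.

So W passes through that box more than 4D times with probability at most e²(2/3)^{4D}. There are Q2^D leaf boxes, and 2(2/3)⁴ < 1. With probability 1 − o(1), the set K therefore contains at most 4D petals of each leaf box.

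*Step 4: unobserved petals must be avoided.* Let V be the set of all rare petals. By (F1), Dγ(A, **F**V) ≤ D⁻².

Condition on W and Â, and assume (6) and the conclusion of Step 3. The likelihood of W factorizes over the leaf boxes, so the rare sets of different copies remain independent. Within a box, the unobserved petals are exchangeable. Each of them is thus rare with probability at least (M/2 − 4D)/M ≥ 1/3.

It follows that γ(B_j, **F**V) has conditional mean at least new_K(B_j)/3. We apply Chebyshev's inequality and (1). Outside a further event of probability δ + 1/D,

$$\widehat{\mathrm{new}_K}\le 3\,(D^{-2}+D\varepsilon+\xi)=O(D^{-2}). \tag{8}$$

*Conclusion.* The excluded events have total probability at most 8δ + o(1) < 1. Take an outcome outside them. Proposition 1 applies to every B_j. Multiply (5) by Dw_j and sum over j. By (6), (7) and (8),

$$\frac1{D+1}-3\xi\;\le\;\widehat{\mathrm{reach}}\;=\;O(D^{-2}),$$

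which is false for large D. □

## 7 Discussion

**Source of the penalty.** The exponential cost comes from having one row per state. To see this, draw n paths of length ⌈3L/ε⌉. Apply Lemma 1 with ζ = ε/3 to each of them, to obtain chains A₁, …, A_n ∈ 𝓜(Γ).

If 𝔼τ_φ ≤ L, the numbers γ(Aᵢ, φ) are independent, and their mean is within 2ε/3 of γ(A, φ). A uniform mixture of n = O(ε⁻² log(1/δ)) DTMCs thus satisfies (1) with as few traces as SMC. By Theorem 4, no procedure can always merge such a mixture into one accurate DTMC on S.

**Prior knowledge.** Two assumptions are discussed in [2]: a known support, and a known lower bound on the transition probabilities. The systems of Theorem 4 satisfy both, with a lower bound larger than ε. These assumptions therefore do not remove the penalty.

**Limits.** Theorem 1 does not determine the exponent, which lies between 1/100 and 1. We have not tried to optimize the former. Algorithm 1 establishes finiteness and is not meant for practice. Its interest lies in systems with large out-degrees, since with bounded degree only exponentially many states can be reached in H steps. Our lower bound uses a vanishing ε, and we do not know whether a cost polynomial in L is possible for fixed ε and δ.

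## 8 Conclusion

For a time-to-failure property known in advance, learning a DTMC is as cheap as statistical model checking [2]. For a CTL property revealed afterwards, the cost can still be made independent of the number of states, but it is necessarily exponential in a power of 1/ε. Once a property can ask for two visits to a set, no such bound exists. When the property is unknown and the system is too large to explore, one should keep the traces, or allow the model more states than the system.

## References

1. C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
2. H. Bazille, B. Genest, C. Jegourel, and J. Sun. Global PAC bounds for learning discrete time Markov chains. In *CAV*, 2020.
3. E. Bensimon, A. Kontorovich, and G. Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428, 2026.
4. G. Berbeglia. Discrete choice models based on random walks. *Operations Research Letters*, 44, 2016.
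5. P. Daca, T. A. Henzinger, J. Křetínský, and T. Petrov. Linear distances between Markov chains. In *CONCUR*, 2016.
6. P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 31, 1985.
7. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
8. S. Grünewälder and K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. arXiv:0908.3458, 2009.
9. T. Hérault, R. Lassaigne, F. Magniette, and S. Peyronnet. Approximate probabilistic model checking. In *VMCAI*, 2004.
10. M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.
11. N. Palmer and P. W. Goldberg. PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science*, 387, 2007.
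12. M. Perez, F. Somenzi, and A. Trivedi. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. arXiv:2310.12248, 2023.
13. S. P. Singh and R. S. Sutton. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22, 1996.
14. J. Wang, J. Sun, Q. Yuan, and J. Pang. Should we learn probabilistic models for model checking? A new approach and an empirical study. In *FASE*, 2017.
15. G. Wolfer and A. Kontorovich. Statistical estimation of ergodic Markov chain kernel over discrete state space. *Bernoulli*, 27, 2021.
16. M. Yin and Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029, 2021.
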